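# Adversarial Attacks on Network Flows with Coupled Capacity Constraints: Inapproximability, Duality and Global Guarantees under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network attack problem that Tsaknakis, Hong and Zhang posed as a minimax problem with coupled linear constraints. An adversary injects $b$ units of traffic into a directed network of size $n$, and a user then routes $r$ units at minimum cost through the remaining capacity. Unit costs are affine with nonnegative coefficients, and every such attack leaves the user a feasible flow. We show that the optimal attack can be approximated within $O(n)$, and that a ratio of $n^{1-\varepsilon}$ is NP-hard. We then let the computed attack use a budget $b'$ against a demand $r'$, and set
$$\Theta=\frac{r}{r'}+\frac{b}{r'+b'}.$$
If $\Theta$ is below $1$ by a fixed margin, a randomized polynomial-time algorithm achieves ratio $O(n^{\varepsilon})$ for every fixed $\varepsilon>0$. If $b'/r'$ is also bounded, a polylogarithmic ratio is achievable in quasi-polynomial time. For fixed positive parameters with $\Theta>1$, the ratio $n^{1-\varepsilon}$ remains NP-hard under the Small Set Expansion Hypothesis. The algorithm rests on a truncated dual problem and on a method for rounding locally consistent distributions of node potentials.

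## 1. Introduction

A minimax problem with coupled linear constraints has the form
$$\max_{y\in\mathcal Y}\Big(\min_{x\in\mathcal X,\;Ax+By\le c} f(x,y)\Big).$$
Tsaknakis, Hong and Zhang [17] proved that this class is NP-hard even for strongly convex–strongly concave $f$. They proposed computing stationary points of a dual problem instead, and judged these points experimentally by the damage they cause in an attack on a flow network. This leaves open how close an efficiently computable attack can come to the optimal one. We take up that question here.

### 1.1. The attack problem

Let $G=(V,E)$ be a directed graph, possibly with parallel arcs, with source $s$ and sink $t$. Put $n=|V|+|E|$. Arc $e$ has capacity $p_e>0$. Under total load $z$ it has unit cost $q_e(z)=a_e+w_ez$, where $a_e,w_e\ge0$. All data are rational.

An *attack of budget $b$* is a vector $y$ with $0\le y\le p$ and $\sum_ey_e\le b$. A user with demand $r>0$ then pays
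$$C(y,r)=\min\Big\{\sum_e q_e(x_e+y_e)\,x_e:\ x\text{ is an }s\text{–}t\text{ flow of value }r,\ \ x+y\le p\Big\},$$
with $C=\infty$ if no such flow exists. The attack problem is
$$\mathrm{Opt}(b,r)=\max\{C(y,r):\ y\text{ is an attack of budget }b\}.\tag{Mm-A}$$
The experiments of [17] use the case $a_e=0$, with a small regularizer. They require the whole budget to be spent, which does not change (Mm-A) because $C$ is nondecreasing in $y$.

We say that an algorithm has *ratio $R$ with resources $(b',r')$* if it returns an attack $y$ of budget $b'$ with
$$C(y,r')\ \ge\ \mathrm{Opt}(b,r)/R.$$
Taking $(b',r')=(b,r)$ gives the usual approximation ratio. Throughout,
$$\Theta=\frac r{r'}+\frac b{r'+b'}.$$

### 1.2. Contributions

All results concern affine unit costs as above. They assume that every attack of budget $b$ leaves the demand $r$ routable.

- **No augmentation.** A ratio of $8|E|$ is achievable in polynomial time, and $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ (Proposition 2.2 and Theorem 2.4). The hardness holds for constant unit costs and for the costs used in [17].

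- **Global guarantees for $\Theta<1$.** Our main result is a randomized polynomial-time algorithm with ratio $O(n^\varepsilon)$ whenever $\Theta\le1-\eta$, for fixed $\varepsilon,\eta>0$. For fixed $\eta$ and bounded $b'/r'$, it achieves a polylogarithmic ratio in quasi-polynomial time (Theorem 4.4).

- **Hardness for $\Theta>1$.** For all fixed positive $b,r,b',r'$ with $\Theta>1$, the ratio $n^{1-\varepsilon}$ is NP-hard under the Small Set Expansion Hypothesis (Theorem 2.6). Under that hypothesis, $\Theta=1$ is therefore the exact threshold.

For example, suppose $b'=b=r$. The threshold is then $r'/r=(1+\sqrt5)/2$. If budget and demand are multiplied by a common factor, the threshold factor is $1+b/(b+r)$.

### 1.3. Related Works

**Minimax problems with coupled constraints.** The algorithm of [17] and later methods such as [6] compute stationary points. They do not compare these points with the global optimum of (Mm-A). We know of no published approximation guarantee for (Mm-A).

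**Flow interdiction.** Fu and Modiano [7] study injected traffic with a throughput objective. For maximum flow interdiction, Burch et al. [3] give a Lagrangian pseudoapproximation. Chestnut and Zenklusen [5] give a $2(|V|-1)$-approximation and a reduction from densest $k$-subgraph. Our truncated dual prices the budget in the spirit of [3]. Recent work on minimum cost flows treats interval capacities [13] and conditions for sub- and supermodularity [18].

**Path interdiction.** Lengthening arcs at linear cost is tractable [8]. Deleting arcs to maximize a distance is NP-hard to approximate within a factor below two [10]. Under the Unique Games Conjecture it has no constant bicriteria approximation [11]. Our hardness gadget is the chain of parallel short and long arcs known from integrality gaps for length-bounded cuts [1, 11].

**Techniques.** Reducing bisection to a cut problem with two criteria is a standard idea. Our relaxation is the Sherali–Adams hierarchy [16]. Choosing centers by exponential shifts is due to Miller, Peng and Xu [12]. Cutting a label range into intervals is familiar from truncated linear labeling [4].

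## 2. Complexity of the attack problem

The following is the feasibility assumption of [17], specialized to (Mm-A). It is in force throughout.

**Assumption 2.1.** The maximum $s$–$t$ flow under the capacities $p$ is at least $r+b$.

For a given attack, $C(y,r)$ is the value of a convex quadratic program, so it is computable in polynomial time.

**Proposition 2.2.** *There is a polynomial-time algorithm with ratio $8|E|$ and resources $(b,r)$.*

*Proof.* See Appendix A.1. ∎

For the lower bounds, consider an auxiliary network with $m$ capacitated arcs and no isolated nodes. Each arc is either *open* or *shielded*. For an $s$–$t$ cut $S$, let $A(S)$ and $U(S)$ be its open and shielded capacities, and put
$$\varphi(b)=\min_S\ \big\{U(S)+(A(S)-b)_+\big\}.$$
In (Mm-A) every arc can be attacked. The next lemma shows that costs can nevertheless simulate shielding.

**Lemma 2.3.** *Let $q(z)\equiv1$ or $q(z)=z$. Given an auxiliary network, positive $b,r,b',r'$ and an integer $g\ge1$, one can construct an instance of (Mm-A) of size $n=O(gm)$ with the following properties. It satisfies Assumption 2.1, every unit cost is $0$ or $q$, and:*

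1. *if $\varphi(b)\le r-\delta$ with $0<\delta\le1$, then $\mathrm{Opt}(b,r)\ge g\delta^2/(m+1)^2$;*
2. *if $\varphi(b')\ge r'$, then $\mathrm{Opt}(b',r')\le(1+b')^2$.*

*Proof.* A *free* arc has unit cost $0$. A *toll* arc has unit cost $q$ and capacity $b+r+b'+r'$. Turn each open arc into a free arc of the same capacity. Turn each shielded arc into a chain of $g$ links, each consisting of a free arc of the original capacity and a parallel toll arc. Finally add an $s$–$t$ path of $g$ toll arcs. This path ensures Assumption 2.1, and we regard it as a chain with free capacity zero.

For part 1, take a cut $S$ attaining $\varphi(b)$ and place $\min\{b,A(S)\}$ units of attack on its open arcs. In any feasible flow of value $r$, the chains crossing the cut exceed their free capacities by at least $\delta$ in total. Some chain therefore carries at least $\delta/(m+1)$ on each of its $g$ toll arcs. This gives the bound.

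For part 2, fix an attack $y$ of budget $b'$. In the auxiliary network, reduce the open capacities by $y$ and keep the shielded ones. Every cut still has capacity at least $\varphi(b')\ge r'$, so there is a flow of value $r'$. Route it in the constructed network, using toll arcs only for overflow. The overflow in a link is at most the attack on its free arc. Hence the toll arcs carry at most $b'$ units of user flow in total, and each has load at most $b'$. The cost is at most $b'\max\{1,b'\}$. ∎

Suppose that $b'$ and $1/\delta$ are polynomially bounded in $m$. In case 1, an algorithm with ratio $n^{1-\varepsilon}$ returns an attack with $C(y,r')=\Omega(g^\varepsilon\delta^2/m^3)$. For a suitable polynomially large $g$, this exceeds $(1+b')^2$. *Such an algorithm therefore distinguishes the two cases of Lemma 2.3.*

**Theorem 2.4.** *For every fixed $\varepsilon\in(0,1)$, achieving ratio $n^{1-\varepsilon}$ with resources $(b,r)$ is NP-hard. This holds when all $w_e=0$, and also when all $a_e=0$.*

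*Proof.* It is NP-hard to decide whether a graph on an even number $h$ of vertices has a bisection with at most $c$ crossing edges, where $c\le h^2$ [9]. Put $\Gamma=c+1$. For each vertex $v$, create an open arc $(s,v)$ of capacity $2\Gamma$ and a shielded arc $(v,t)$ of capacity $\Gamma$. Replace each edge by two opposite shielded arcs of capacity $1$. Set $b=\Gamma h$ and $r=\Gamma h/2+\Gamma$.

Let $S$ be the set of graph vertices on the source side of a cut, and let $\partial(S)$ count the edges leaving $S$. Then
$$U(S)+(A(S)-b)_+=\partial(S)+\Gamma\max\{|S|,h-|S|\}.$$
Thus $\varphi(b)\le r-1$ if the required bisection exists, and $\varphi(b)\ge r$ otherwise. Apply Lemma 2.3. ∎

The Small Set Expansion Hypothesis (SSEH) [14] asserts the following. For every $\epsilon>0$ there is $\delta>0$ such that it is NP-hard to distinguish regular graphs having a set of volume $\delta$ and expansion at most $\epsilon$ from those in which all sets of volume $\delta$ have expansion at least $1-\epsilon$.

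We use one known consequence. Normalize a weighted graph so that its weighted degrees sum to one. Write $\mathrm{vol}(S)$ for the total degree of $S$ and $\partial(S)$ for the weight leaving $S$.

**Theorem 2.5** (Raghavendra, Steurer and Tulsiani [15]). *Assume SSEH. For every integer $h\ge2$, every sufficiently small $\epsilon>0$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.*

- *Yes: the vertices split into $h$ sets of volume $1/h$, each with $\partial(S)\le2\epsilon\,\mathrm{vol}(S)$.*
- *No: every $S$ has $\partial(S)\ge\Pr[G_1\le\alpha<G_2]-\gamma$. Here $G_1,G_2$ are standard Gaussians with correlation $1-\epsilon/2$, and $\Pr[G_1\le\alpha]=\mathrm{vol}(S)$.*

For $\mathrm{vol}(S)\in[\sigma,1-\sigma]$, the Gaussian probability is at least $c_\sigma\sqrt\epsilon$, where $c_\sigma>0$ depends only on $\sigma$.

**Theorem 2.6.** *Assume SSEH. Fix $\varepsilon\in(0,1)$ and positive rationals $b,r,b',r'$ with $\Theta>1$. Then achieving ratio $n^{1-\varepsilon}$ with resources $(b',r')$ is NP-hard, in both cost models of Theorem 2.4.*

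*Proof.* Since $\Theta>1$, there are a rational $f\in(0,1)$ and a small rational $\sigma>0$ with
$$\frac{fr'}{1-\sigma}<r,\qquad \frac{(1-f)(r'+b')}{1-\sigma}\le b.$$
Apply Theorem 2.5 with $h$ the denominator of $f$, with $\epsilon$ the fourth power of a small rational, and with $\gamma=\epsilon$. Build an auxiliary network with

- an open arc $(s,v)$ of capacity $(r'+b')\,\mathrm{vol}(v)/(1-\sigma)$ for each vertex $v$;
- a shielded arc $(v,t)$ of capacity $r'\,\mathrm{vol}(v)/(1-\sigma)$ for each vertex $v$;
- two opposite shielded arcs for each edge, of capacity $\epsilon^{-3/4}$ times its weight.

In the Yes case, put $fh$ of the parts on the source side. Then $A(S)\le b$ and $U(S)\le fr'/(1-\sigma)+2\epsilon^{1/4}$. For small $\epsilon$ this gives $\varphi(b)\le r-\delta$ with a constant $\delta>0$.

In the No case, consider any $S$.

- If $\mathrm{vol}(S)\ge1-\sigma$, then $U(S)\ge r'$.
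- If $\mathrm{vol}(S)\le\sigma$, then $A(S)\ge r'+b'$.
- Otherwise $U(S)\ge\epsilon^{-3/4}(c_\sigma\sqrt\epsilon-\epsilon)\ge r'$ for small $\epsilon$.

Hence $\varphi(b')\ge r'$, and Lemma 2.3 applies. ∎

## 3. Duality theory for (Mm-A)

For $\pi\in\mathbb R^V$ and an arc $e=(u,v)$, define
$$Z_e^\pi(z)=\big(\pi_v-\pi_u-q_e(z)\big)_+,\qquad 0\le z\le p_e.$$
This function is nonincreasing in $z$. A *potential of height $L>0$* is a vector $\pi\in[0,L]^V$ with $\pi_s=0$ and $\pi_t=L$. Put
$$\mathcal D(y,r,\pi)=r(\pi_t-\pi_s)-\sum_e\int_{y_e}^{p_e}Z_e^\pi(z)\,dz .$$

**Lemma 3.1.** *For every attack $y$, every demand $r$ and every $\pi$, we have $C(y,r)\ge\mathcal D(y,r,\pi)$. If $0<C(y,r)<\infty$, some potential $\pi$ has $\mathcal D(y,r,\pi)\ge C(y,r)/2$.*

*Proof.* Replace the cost of arc $e$ by the Beckmann integral $\int_{y_e}^{y_e+x_e}q_e(z)\,dz$ [2]. This lies between one half of the original cost and the original cost. Dualize flow conservation with multipliers $\pi$ and minimize over $0\le x\le p-y$. The resulting dual function is $\mathcal D$, which gives the first claim.

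A feasible convex quadratic program with a finite optimum has an optimal dual solution and no duality gap. Since the optimum is positive, this solution has $\pi_t>\pi_s$. Translate it so that $\pi_s=0$ and clip it to $[0,\pi_t]$. No $Z_e^\pi(z)$ increases. ∎

As with the dual problems of [17], Lemma 3.1 replaces the max-min problem by a joint maximization, here over $(y,\pi)$. We now eliminate $y$ by charging a price for each unit of attack.

**Definition 3.2** (Truncated dual). Let $\mu=r'/(r'+b')$. Put $\mu_z=\mu$ for $z\le b$ and $\mu_z=1$ for $z>b$. For a potential $\pi$ of height $L$, define
$$\Phi(\pi)=\frac1L\sum_e\int_0^{p_e}\min\{Z_e^\pi(z),\ \mu_zL\}\,dz .$$

**Theorem 3.3** (Duality).

1. *If $\mathrm{Opt}(b,r)>0$, there is a potential $\pi^*$ of height at least $\mathrm{Opt}(b,r)/(2r)$ with $\Phi(\pi^*)\le\Theta r'$.*
2. *From a rational potential $\pi$ of height $L$ with $\Phi(\pi)<r'$, one can compute in polynomial time an attack $y$ of budget $b'$ with $C(y,r')\ge L\,(r'-\Phi(\pi))$.*

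*Proof.* For part 1, apply Lemma 3.1 to an optimal attack $y^*$. Let $\pi^*$ be the resulting potential and $L^*$ its height. Then $rL^*\ge\mathrm{Opt}(b,r)/2$, and the integrals of $Z_e^{\pi^*}$ over $[y_e^*,p_e]$ sum to at most $rL^*$. On $[0,y_e^*]\subseteq[0,b]$ the integrand in $\Phi$ is at most $\mu L^*$. Hence
$$\Phi(\pi^*)\le r+\mu b=\Theta r'.$$

For part 2, the set $\{z:Z_e^\pi(z)>\mu L\}$ is an initial segment of $[0,p_e]$. Let $A_e$ be its length, and let $A=\sum_eA_e$. Then
$$L\,\Phi(\pi)\ \ge\ \mu LA+\sum_e\int_{A_e}^{p_e}Z_e^\pi(z)\,dz.\tag{3.1}$$
In particular $A<r'/\mu=r'+b'$, which implies $(A-b')_+\le\mu A$.

Take $y_e=A_e$ if $A\le b'$, and $y_e=A_eb'/A$ otherwise. Since $Z_e^\pi\le L$,
$$\sum_e\int_{y_e}^{A_e}Z_e^\pi(z)\,dz\le L(A-b')_+\le\mu LA .$$
Together with (3.1), this gives $\mathcal D(y,r',\pi)\ge L(r'-\Phi(\pi))$. ∎

The task is now to find a tall potential with $\Phi<r'$. We will obtain potentials by cutting vectors into windows.

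**Lemma 3.4** (Windows). *Let $\psi\in\mathbb R^V$ satisfy $\psi_s\le\alpha$ and $\psi_t\ge\alpha+HW$, where $W>0$ and $H$ is a positive integer. For $0\le i<H$, let $\psi^i$ be $\psi-\alpha-iW$ clipped to $[0,W]$. Each $\psi^i$ is a potential of height $W$. For all $u,v\in V$, $\omega\ge0$ and $\bar\mu>0$, with $Z=(\psi_v-\psi_u-\omega)_+$,*
$$\sum_i\min\{(\psi^i_v-\psi^i_u-\omega)_+,\ \bar\mu W\}\ \le\ \min\{Z,\ \bar\mu(Z+2W)\}.$$

*Proof.* The first claim is immediate. Let $I=[\psi_u,\psi_u+Z]$. The quantity $(\psi_v^i-\psi_u^i-\omega)_+$ is at most the length of $I\cap[\alpha+iW,\alpha+(i+1)W]$. These lengths sum to at most $Z$, and at most $Z/W+2$ of them are positive. ∎

## 4. Attacks with global guarantees

The function $\Phi$ is nonconvex because of the truncation. We relax its minimization as follows.

**Definition 4.1.** A *$D$-local distribution* on $\{0,\dots,N\}^V$ assigns a probability distribution on $\{0,\dots,N\}^S$ to every $S\subseteq V$ with $|S|\le D$, with consistent marginals. We write $\tilde{\mathbb E}$ for the expectation of a function of at most $D$ coordinates.

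Local distributions form a polytope with a description of size $(|V|N)^{O(D)}$. The obvious way to round one is to take the mean $\tilde{\mathbb E}\pi$, but this loses the effect of the truncation.

**Example 4.2.** Let $G$ be a path of $g\ge1/\mu$ free arcs of capacity $1\le b$. Let $\pi$ jump from $0$ to $L$ on a uniformly random arc. Every outcome has $\Phi(\pi)=\mu$. The mean rises by $L/g$ on each arc and has $\Phi=1$. Thresholding the mean restores a single jump. On the chains of Lemma 2.3, however, thresholding a gradual potential puts a large jump across a toll arc of large capacity.

A rounding procedure must therefore keep rare large jumps concentrated and keep gradual changes gradual. It must also nearly preserve the expected rise, because a constant-factor loss would move the threshold. The next theorem achieves all three.

**Theorem 4.3** (Rounding). *Let $k\ge1$ and $M\ge\max\{|V|,N,2\}$ be integers, and let $\zeta\in(0,1]$ and $\lambda\in(0,N]$ be rational. There is an explicit number $K$ with*
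$$1\le K\le\big(M^{1/k}\,k\log M/\zeta\big)^{O(1)}\cdot\min\{N/\lambda,\ 4^k\}$$
*for which the following holds. From a $(2k+3)$-local distribution one can sample $\psi\in\mathbb R^V$, in expected time $(M/\zeta)^{O(k)}$ times a polynomial in the input length, such that $|\psi_v-\tilde{\mathbb E}\pi_v|\le\zeta N$ for all $v$. Moreover, for all $u,v\in V$ and $\omega\ge0$, the variables*
$$Z=(\pi_v-\pi_u-\omega)_+,\qquad Z'=(\psi_v-\psi_u-K\omega)_+$$
*satisfy*
$$\mathbb EZ'\le(1+\zeta)\,\tilde{\mathbb E}Z,\tag{4.1}$$
$$\mathbb E\min\{Z',\lambda/K\}\le(1+\zeta)\,\tilde{\mathbb E}\min\{Z,\lambda\}+\frac{\lambda}{KM}.\tag{4.2}$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.4** (Main theorem). *Let $k\ge1$ be an integer, and suppose that $\Theta\le1-\eta$ for a rational $\eta\in(0,1)$. There is a randomized algorithm that, with probability at least $1/2$, achieves the ratio*
$$\big(n^{1/k}\,k\log n/\eta\big)^{O(1)}\cdot\min\{1+b'/r',\ 4^k\}^2$$
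*with resources $(b',r')$. Its expected running time is $(n/\eta)^{O(k)}$ times a polynomial in the input length.*

*In particular, for fixed $\eta$ and $\varepsilon$, a constant $k$ gives ratio $O(n^\varepsilon)$ in polynomial time. Taking $k=\lceil\log n\rceil$ gives a ratio polynomial in $\log n$, $1/\eta$ and $1+b'/r'$.*

*Proof.* We may assume $\mathrm{Opt}=\mathrm{Opt}(b,r)>0$. Proposition 2.2 yields $O(\log n)$ numbers, one of which satisfies $\mathrm{Opt}/2\le\Lambda\le\mathrm{Opt}$. We run the procedure below for each of them and keep the attack with the largest $C(y,r')$. It suffices to analyze the correct $\Lambda$. Set
$$\zeta=\frac\eta{50},\qquad N=\Big\lceil\frac{|V|}\zeta\Big\rceil,\qquad M=\max\{N,|E|\},\qquad L=\frac{\zeta\Lambda}{2r},\qquad h=\frac L{N+|V|}.$$

**Step 1: a good potential on a grid.** Take $\pi^*$ from Theorem 3.3. Its height $L^*$ satisfies $L\le\zeta L^*$. Cut $\pi^*$ into $\lfloor L^*/L\rfloor\ge(1-\zeta)L^*/L$ windows of width $L$. For $Z\le L^*$ we have
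$$\min\{Z,\mu_z(Z+2L)\}\le(1+2\zeta)\min\{Z,\mu_zL^*\}.$$
By Lemma 3.4, some window $\bar\pi$ has $\Phi(\bar\pi)\le\frac{1+2\zeta}{1-\zeta}\Theta r'$.

Give each arc $(u,v)$ the length $(\bar\pi_v-\bar\pi_u)_+$, rounded down to a multiple of $h$. Every simple $s$–$t$ path has length at least $L-|V|h=Nh$. Let $\pi^\circ_v$ be the minimum of $Nh$ and the distance from $s$ to $v$. This is a potential of height $Nh\ge L/(1+\zeta)$ with values in $h\mathbb Z$, and $Z_e^{\pi^\circ}\le Z_e^{\bar\pi}$ for all $e$. Hence
$$\Phi(\pi^\circ)\le\frac{(1+\zeta)(1+2\zeta)}{1-\zeta}\,\Theta r'.\tag{4.3}$$

**Step 2: the relaxation.** Measure costs and potentials in units of $h$, which does not change $\Phi$. Minimize $\tilde{\mathbb E}\Phi(\pi)$ over $(2k+3)$-local distributions with $\pi_s=0$ and $\pi_t=N$. This is a linear program, since $\Phi$ is a sum of functions of two coordinates. Its optimum $\Phi_{\rm LP}$ is at most the right side of (4.3).

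**Step 3: rounding.** Apply Theorem 4.3 to an optimal solution, with $\lambda=\zeta\mu N$. Put $\lambda'=\lambda/K$ and $W=\zeta^2N/(2K)$, so that $2\mu W=\zeta\lambda'$. The sample has $\psi_s\le\zeta N$ and $\psi_t\ge(1-\zeta)N$. We can therefore cut it into $H$ windows of width $W$, with $HW\ge(1-3\zeta)N$. The vectors $\pi^i=\psi^i/K$ are potentials of height $W/K$.

Fix $e=(u,v)$ and $z$, and define $Z,Z'$ with $\omega=q_e(z)$. By Lemma 3.4, the pair $(e,z)$ contributes at most $\min\{Z',\mu_z(Z'+2W)\}$ to the integrand of $W\sum_i\Phi(\pi^i)$.

If $z>b$, this has expectation at most $(1+\zeta)\tilde{\mathbb E}\min\{Z,N\}$, by (4.1).

If $z\le b$, put $\sigma=\max\{1-\mu,\zeta\}$. Then
$$\min\{Z',\mu Z'+\zeta\lambda'\}\le\mu Z'+\sigma\min\{Z',\lambda'\}.$$
Since $Z\le N$, we also have
$$\mu Z+\sigma\min\{Z,\lambda\}\le(1+\zeta)\min\{Z,\mu N\}.$$
By (4.1) and (4.2), the expected contribution is at most $(1+\zeta)^2\,\tilde{\mathbb E}\min\{Z,\mu N\}+\lambda'/M$.

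Because $\mu b\le r'$, the additive terms total at most $|E|\,b\lambda'/M\le\zeta r'N$. Therefore
$$\mathbb E\min_i\Phi(\pi^i)\le\frac{(1+\zeta)^2\Phi_{\rm LP}+\zeta r'}{1-3\zeta}\le(1-\eta+12\zeta)\,r'\le\Big(1-\frac{3\eta}4\Big)r'.$$

**Step 4: the attack.** By Markov's inequality, with probability at least $\eta/4$ some $\pi^i$ has $\Phi(\pi^i)\le(1-\eta/2)r'$. Repeating Step 3 $O(1/\eta)$ times raises this probability to $1/2$.

In the original units, $\pi^i$ has height $hW/K=\Omega(\eta^3\Lambda/(rK^2))$. Since $r'>r$, Theorem 3.3 gives an attack of budget $b'$ with
$$C(y,r')=\Omega(\eta^4\,\mathrm{Opt}/K^2).$$
The stated ratio follows from $N/\lambda=(1+b'/r')/\zeta$. ∎

**Corollary 4.5.** *Fix rationals $b'\ge b>0$ and $r'\ge r>0$. Let $\alpha^*$ be the infimum of all $\alpha\ge0$ for which ratio $O(n^\alpha)$ is achievable with resources $(b',r')$ in randomized polynomial time. If $\Theta<1$, then $\alpha^*=0$. If $\Theta>1$, SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $\alpha^*=1$.*

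*Proof.* Combine Theorems 4.4 and 2.6 with Proposition 2.2. The proposition applies because $C(y,r)$ is nondecreasing in $r$. ∎

## 5. Concluding Remarks

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for (Mm-A) has a ratio of $n^{1-\varepsilon}$. This includes any deterministic first-order method run for polynomial time. Global guarantees of order $n^\varepsilon$ become available once $\Theta$ is below one by a fixed margin, and under SSEH no smaller constant augmentation with $\Theta>1$ suffices.

We have not settled the boundary case $\Theta=1$, or whether SSEH can be removed from Theorem 2.6. We also do not know whether the polylogarithmic ratio is attainable in polynomial time. The linear programs in Theorem 4.4 are large, and we make no claim about their practical performance.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

For $L>0$, let $p_e(L)$ be the length of $\{z\in[0,p_e]:q_e(z)<L\}$. Let $F(L)$ be the minimum cut value for these capacities. Put
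$$D(L)=r-(F(L)-b)_+,\qquad\Lambda=\sup_{L>0}L\,D(L)_+ .$$
The function $D$ is nonincreasing.

**Attacks from cuts.** On a minimum cut, place an attack with $y_e\le p_e(L)$ and total size $\min\{b,F(L)\}$. Apply Lemma 3.1 with the potential that is $0$ on the source side and $L$ on the sink side. This gives $C(y,r)\ge L\,D(L)$.

**An upper bound.** We show that $\mathrm{Opt}(b,r)\le4|E|\Lambda$. Fix $\Lambda'>\Lambda$ and an attack $y$ of budget $b$. Let $u_e$ be the largest $x\in[0,p_e-y_e]$ with $x\,q_e(x+y_e)\le4\Lambda'$. It suffices to show that every cut has $u$-capacity at least $r$.

If $u_e=p_e-y_e$ throughout the cut, this follows from Assumption 2.1. Otherwise, among the cut arcs with $u_e<p_e-y_e$, let $e_0$ minimize $q_e(u_e+y_e)$, and call the minimum $2L$. Then $L>0$ and $u_{e_0}=2\Lambda'/L$. Every cut arc satisfies $u_e\ge(p_e(L)-y_e)_+$. Since $q_{e_0}(y_{e_0}+u_{e_0}/2)\ge L$, the arc $e_0$ satisfies this inequality with $u_{e_0}/2$ to spare. The cut therefore has $u$-capacity at least
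$$(F(L)-b)_++\Lambda'/L\ \ge\ r.$$

**Finding $L$.** By Assumption 2.1, $D(L)\le0$ for $L>\max_eq_e(p_e)$. If $D(0+)\le0$, then $\Lambda=0$ and any attack is optimal.

Otherwise $D(0+)$ is a positive rational of polynomial size. For $L$ below every positive $a_e$, we have $D(L)\ge D(0+)-L\sum_{e:\,w_e>0}1/w_e$. So we can compute a power of two $L_0$, of polynomial size, with $D(L_0)\ge D(0+)/2$. Among $L_0$ and the polynomially many larger powers of two up to $\max_eq_e(p_e)$, one has $L\,D(L)\ge\Lambda/2$. Its attack has ratio $8|E|$. ∎

### A.2. Proof of Theorem 4.3

Write $\tilde{\mathbb E}\pi_v$ as a sum over the levels $h\le\pi_v$. Around a center $c$, we separate the levels near $\pi_c$ from those far from it. If $v$ is close to $c$ on average, a small change of $\pi_v$ rarely crosses a far level. The far part can then be made $T$ times steeper on a random $1/T$ fraction of its range, and flat elsewhere, without making small changes large. We treat both parts recursively and combine the centers by a maximum.

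**Parameters.** Set
$$\kappa=\frac1{\lceil40k/\zeta\rceil},\qquad J=\Big\lceil\frac2\kappa\ln\frac{2M}\kappa\Big\rceil,\qquad T=\big\lceil\max\{64M^{1/k},\ 6(J+1),\ (k+1)^2\}\big\rceil .$$
Let $\ell_0$ be the least integer with $T^{\ell_0/2}\ge T^3N/\lambda$, and let $\ell=\min\{\ell_0,k+2\}$. Put
$$\nu_0=2\binom{k+\ell}{\ell}-1,\qquad Q=\frac{16T^2}\kappa,\qquad K=\frac{\nu_0TQ}\kappa,\qquad\lambda'=\frac\lambda K.$$
We have
$$\nu_0\le2^{2k+3},\qquad \nu_0\le2(k+1)^\ell\le2T^{\ell/2}\le2T^4N/\lambda.$$
As $T\ge12/\kappa$, this gives $K\le T^9\min\{N/\lambda,4^k\}$, which is the claimed bound.

**Weights.** A *weight* is a nonnegative vector $\theta=(\theta_1,\dots,\theta_N)$ that depends on the labels of the centers chosen so far. Its support consists of the levels $h$ with $\theta_h>0$. Define
$$P_\theta(v)=\tilde{\mathbb E}\sum_{h\le\pi_v}\theta_h,\qquad d_\theta(c,v)=\tilde{\mathbb E}\Big|\sum_{h\le\pi_v}\theta_h-\sum_{h\le\pi_c}\theta_h\Big|.$$
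For $c\in V$, put $\theta^c_h=(1+\kappa)\theta_h$ if $h\le\pi_c$, and $\theta_h^c=(1-\kappa)\theta_h$ otherwise. Then
$$P_{\theta^c}(v)-\kappa P_\theta(c)=P_\theta(v)-\kappa\,d_\theta(c,v).\tag{A.1}$$

Given an integer $R\ge0$, split $\theta^c=\theta^{c,\rm near}+\theta^{c,\rm far}$. The near part keeps the $R$ largest support levels that are at most $\pi_c$ and the $R$ smallest that exceed $\pi_c$. If a side has fewer than $R$ support levels, it keeps all of them.

**Staircases.** A *random staircase of period $\Pi$* is defined as follows. Choose $o$ uniformly among the multiples of $\kappa\Pi/T$ in $[0,\Pi)$. Call $o+[0,\Pi/T)+\Pi\mathbb Z$ the *steep set*. Let $S$ be the continuous function with $S(0)=0$, slope $T$ on the steep set and slope $0$ elsewhere. It has three properties:

- $|S(z)-z|\le\Pi$ for all $z$;
- each point is steep with probability $1/T$;
- an interval of length $y$ meets the steep set with probability at most $(1+\kappa)/T+y/\Pi$.

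**Algorithm 1:** $\mathrm{Round}(\theta,i,j)$.

1. Set $\rho=\kappa NT^{-j}$, $m=T^i$, $\tau=\rho/m$, $\gamma=6\tau/T$ and $R=\lfloor4T\rho/\kappa\rfloor$.
2. If $i=k$ or $j=\ell$, return $P_\theta$.
3. For each $c\in V$, draw a staircase $S_c$ of period $\tau/T$ and put
$$\psi^c=\mathrm{Round}(\theta^{c,\rm near},i,j+1)+S_c\circ\mathrm{Round}(\theta^{c,\rm far},i+1,j)-\kappa P_\theta(c).$$
4. For each $c\in V$, draw $\xi_c\in\gamma\mathbb Z_{\ge0}$ from the law $\Pr[\xi_c\ge h\gamma]=(1+\kappa)^{-h}$, conditioned on $\xi_c\le J\gamma$.
5. Return $\psi_v=\max_c\{\xi_c+\psi^c_v\}$ for all $v\in V$.

All random choices are independent. The output is $\mathrm{Round}(\mathbf 1,0,0)$.

The recursion has depth at most $2k+1$, and each level adds one center. So the running time is as claimed, and every expectation below involves at most $2k+3$ coordinates. All nonzero weight entries lie in $[1/2,2]$.

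Supports only shrink. In a call with $j\ge1$, the last near step left at most $8T^2\rho/\kappa$ levels. In a call with $j=0$ there are at most $N=\rho/\kappa$ levels. Thus every call satisfies
$$\sum_h\theta_h\le Q\rho.\tag{A.2}$$

Moreover,
$$j=\ell\quad\Longrightarrow\quad\theta=0\ \text{ or }\ \lambda'>\kappa\rho/T.\tag{A.3}$$
Indeed, if $\ell=k+2$, the last near step used $R=\lfloor4N/T^k\rfloor=0$. If $\ell=\ell_0$, the inequality in (A.3) reads $T^\ell>16\nu_0T^2N/\lambda$. This follows from $\nu_0\le2T^{\ell/2}$, the definition of $\ell_0$, and $T>32$.

**Lemma A.1.** *Every call returns $\psi$ with $|\psi_v-P_\theta(v)|\le\tau$ for all $v$. In a nonterminal call, fix $v$ and define*
$$\mathcal C=\Big\{c:\ \xi_c-\kappa d_\theta(c,v)\ge\max_{c'}\big(\xi_{c'}-\kappa d_\theta(c',v)\big)-\gamma\Big\}.$$
*Then $\mathcal C$ contains every maximizer at $v$ in line 5. Every $c\in\mathcal C$ has $d_\theta(c,v)\le\tau/\kappa$, and $\mathbb E|\mathcal C|\le(1+\kappa)^3$.*

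*Proof.* Terminal calls are exact. In a nonterminal call, by induction, the two recursive calls and the staircase each contribute an error of at most $\tau/T$. By (A.1), $\psi_v^c$ is within $\gamma/2$ of $P_\theta(v)-\kappa d_\theta(c,v)$. Hence all maximizers lie in $\mathcal C$.

Since $d_\theta(v,v)=0$, the maximum in the definition of $\mathcal C$ lies in $[0,J\gamma]$. The bounds on $\psi_v$ and $d_\theta(c,v)$ now follow from $(J+1)\gamma\le\tau$.

Without the conditioning in line 4, $\Pr[\xi_c\ge x-\gamma]\le(1+\kappa)^2\Pr[\xi_c>x]$ for every real $x$. So $\Pr[c\in\mathcal C]$ is at most $(1+\kappa)^2$ times the probability that $c$ is the unique maximizer of $\xi_c-\kappa d_\theta(c,v)$. The latter probabilities sum to at most one. The conditioning event, taken over all $c$, has probability at least $1-\kappa/2\ge1/(1+\kappa)$. This gives the last claim. ∎

At the root, Lemma A.1 gives $|\psi_v-\tilde{\mathbb E}\pi_v|\le\kappa N\le\zeta N$.

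Now fix $u,v$ and an **integer** $\omega\ge0$. Say that a call is *tame* if, with probability at most $1/m$ under the local distribution, the support of $\theta$ meets $(\pi_v-\omega,\pi_v]$. The root is tame.

**Lemma A.2.** *Suppose that a nonterminal call is tame, $\omega\le\rho$, and $d_\theta(c,v)\le\tau/\kappa$. Then both recursive calls for $c$ are tame.*

*Proof.* The near call has a smaller support and the same $m$. For the far call, suppose that its support contains some $h\in(\pi_v-\omega,\pi_v]$.

If $h>\pi_c$, at least $R+1$ support levels of $\theta$ lie in $(\pi_c,\pi_v]$. If $h\le\pi_c$, at least $R$ support levels lie in $(h,\pi_c]$, and at most $\omega-1$ of them are at most $\pi_v$.

In both cases at least $R-\omega+1\ge2T\rho/\kappa$ support levels lie between $\pi_c$ and $\pi_v$. Their total weight is at least $T\rho/\kappa$. By Markov's inequality, this event has probability at most $\tau/(T\rho)=1/(mT)$. ∎

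Let $\chi$ be the probability of $Z>\lambda$ under the local distribution. For each call define
$$X=\tilde{\mathbb E}\sum_{\pi_u<h\le\pi_v-\omega}\theta_h,\qquad X^0=\tilde{\mathbb E}\Big[\mathbf 1_{Z\le\lambda}\sum_{\pi_u<h\le\pi_v-\omega}\theta_h\Big].$$
For a tame call, tameness and (A.2) give
$$P_\theta(v)-P_\theta(u)\le X+2\omega/m,\qquad X\le X^0+Q\rho\chi.\tag{A.4}$$
For each center, the two recursive calls satisfy
$$X_{\rm near}+X_{\rm far}\le(1+\kappa)X,\qquad X^0_{\rm near}+X^0_{\rm far}\le(1+\kappa)X^0.\tag{A.5}$$

Let $\nu(i,j)=1$ for terminal calls, and $\nu(i,j)=1+\nu(i,j+1)+\nu(i+1,j)$ otherwise. Then $\nu(0,0)=\nu_0$. Put
$$\beta=(1+\kappa)^6,\qquad\epsilon_0=\frac{TQ}\kappa\lambda'\chi+\lambda'T^{-k}.$$

**Lemma A.3.** *Consider a tame call with output $\psi$, with $\nu=\nu(i,j)$, and with remaining recursion depth at most $d$. Let $Y=(\psi_v-\psi_u-5\nu\omega/m)_+$. Then*
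$$\mathbb EY\le\beta^dX,\tag{A.6}$$
$$\mathbb E\min\{Y,\lambda'/m\}\le\beta^d(X^0+\nu\epsilon_0).\tag{A.7}$$

*Proof.* We use induction on $d$. If $\lambda'>\kappa\rho/T$, then (A.4) gives $X\le X^0+\epsilon_0$, so (A.7) follows from (A.6). When proving (A.7) we may therefore assume
$$\lambda'\le\kappa\rho/T.\tag{A.8}$$

*Terminal calls.* Here $Y\le X$ by (A.4), which gives (A.6). If $i=k$, then $\lambda'/m\le\epsilon_0$, which gives (A.7). If $j=\ell$, then (A.3) and (A.8) force $\theta=0$, so $Y=0$.

*Nonterminal calls with $\omega>\rho$.* Lemma A.1 and (A.4) give $\psi_v-\psi_u\le X+(2\omega+2\rho)/m$. Hence $Y\le(X-\rho/m)_+$, which proves (A.6). By (A.4) again, $Y\le X^0$ unless $Q\chi>1/m$. In the latter case $\lambda'/m\le Q\lambda'\chi\le\epsilon_0$. This proves (A.7).

*Nonterminal calls with $\omega\le\rho$.* Fix $c$ with $d_\theta(c,v)\le\tau/\kappa$. Both of its recursive calls are tame by Lemma A.2. Let $Y_{\rm near}$ and $Y_{\rm far}$ be their variables, and let $\psi^{\rm far}$ be the output of the far call. Put
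$$\widehat Y=S_c(\psi^{\rm far}_u+Y_{\rm far})-S_c(\psi_u^{\rm far}).$$
The staircase is nondecreasing and $T$-Lipschitz, and the far call has multiplier $mT$. Therefore
$$Y_c:=(\psi^c_v-\psi^c_u-5\nu\omega/m)_+\ \le\ Y_{\rm near}+\widehat Y.$$

The staircase is independent of the far call, so $\mathbb E\widehat Y=\mathbb EY_{\rm far}$. By induction and (A.5),
$$\mathbb EY_c\le(1+\kappa)\beta^{d-1}X.\tag{A.9}$$

Next, $\widehat Y\le TY_{\rm far}$, and $\widehat Y$ vanishes unless an interval of length $Y_{\rm far}$ meets the steep set. The period is $\rho/(mT)$, so
$$\mathbb E\min\Big\{\widehat Y,\frac{\lambda'}m\Big\}\le(1+\kappa)\,\mathbb E\min\Big\{Y_{\rm far},\frac{\lambda'}{mT}\Big\}+\frac{T\lambda'}\rho\,\mathbb EY_{\rm far}.$$
Apply (A.6) and (A.4) to the far call, which has the same $\rho$, and use (A.8). The last term is then at most $\beta^{d-1}(\kappa X^0_{\rm far}+\epsilon_0)$. Now apply (A.7) to both recursive calls, and use (A.5) and $\nu=1+\nu_{\rm near}+\nu_{\rm far}$. This gives
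$$\mathbb E\min\{Y_c,\lambda'/m\}\le(1+\kappa)^3\beta^{d-1}(X^0+\nu\epsilon_0).\tag{A.10}$$

Finally, let $c^*$ be a maximizer at $v$ in line 5. Since $\psi_u\ge\xi_{c^*}+\psi_u^{c^*}$, we have $Y\le Y_{c^*}$. As $c^*\in\mathcal C$,
$$Y\le\sum_{c\in\mathcal C}Y_c,\qquad\min\{Y,\lambda'/m\}\le\sum_{c\in\mathcal C}\min\{Y_c,\lambda'/m\}.$$
The set $\mathcal C$ depends only on the shifts $\xi$ of the present call, so it is independent of every $Y_c$. Lemma A.1, (A.9) and (A.10) now give (A.6) and (A.7). ∎

**Completion of the proof.** At the root we have $m=1$, $d\le2k+1$, $X=\tilde{\mathbb E}Z$, and
$$X^0+\nu_0\epsilon_0=\tilde{\mathbb E}\min\{Z,\lambda\}+\nu_0\lambda'T^{-k}.$$
The parameters satisfy
$$\frac{\beta^{2k+1}}{1-\kappa}\le(1+\kappa)^{20k}\le1+\zeta,\qquad 2\nu_0T^{-k}\le\frac1M,\qquad K\ge\frac{10\nu_0}\kappa.$$
Lemma A.3 therefore proves (4.1) and (4.2) for integer $\omega$.

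For real $\omega>\kappa$, apply Lemma A.3 with $\lceil\omega\rceil$. This does not increase $Z$, and $5\nu_0\lceil\omega\rceil\le10\nu_0\omega/\kappa\le K\omega$.

For $0\le\omega\le\kappa$, apply it with $0$. The labels are integers, so $(\pi_v-\pi_u)_+\le Z/(1-\kappa)$. This factor is included in the display above. ∎
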